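# A SHORT PROOF OF THE STATIONARY GAUSSIAN OUTPUT BOUND FOR SPLIT-GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A split-Gibbs sampler becomes cheaper when its prior conditional uses an approximate covariance, but the approximation enters again at every sweep. For Gaussian priors, a recent theorem shows that at most half of the relative covariance error survives in the stationary output after one exact sweep. We give a shorter, self-contained proof. Scaling the state by the exact conditional covariance expresses both the exact sweep and the posterior through one symmetric matrix. The output error is then a geometric series, and the bound reduces to $t^2/(1+t)\le 1/2$ on $[0,1]$. The argument needs no augmented target, Gibbs invariance, or separately analyzed extremal example. It proves the whole theorem under the original hypotheses and identifies the best constant for each prior, operator, and coupling.

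## 1 INTRODUCTION

An error made at every step of a Markov chain can accumulate, especially when the chain mixes slowly. This matters for diffusion split-Gibbs methods, where an accurate prior-conditional draw is expensive (Coeurdoux et al., 2024; Wu et al., 2024). Anonymous (2026) proposes a cheap draw with an approximate covariance and analyzes it for Gaussian priors. Theorem 1 of that paper shows that the stationary mean is correct and that, after one exact sweep, a relative conditional covariance error $\epsilon$ leaves a relative output error of at most $\epsilon/2$.

The difficulty is that the prior covariance, the observation update, and the approximate covariance need not share eigenvectors. The original proof works with a nonsymmetric transition matrix. It uses three separate arguments to identify the posterior covariance, to bound the error, and to show sharpness. We ask whether one calculation can do all three.

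We choose coordinates in which the exact prior draw has identity covariance. The transition matrix becomes a symmetric contraction $H$, and the posterior covariance becomes $I+H+H^2+\cdots$. Only the terms $H^2,H^4,\ldots$ come from approximate draws, and they make up at most half of the sum.

Our contribution is this proof and the instance-wise constant that it produces (Section 4). The sampler and the sharp factor $1/2$ are due to Anonymous (2026), whose proof is the only earlier one we know. Section 5 compares the two arguments.

## 2 BACKGROUND

Let the prior on $\mathbb R^d$ be $p=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, and let $y\mid x\sim\mathcal N(Ax,\sigma_y^2I)$ with $A\ne0$ and $\sigma_y>0$. We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the operator norm. Completing the square gives the posterior $\mathcal N(\mu,C_{\rm post})$, where

$$
C_{\rm post}^{-1}=\Sigma^{-1}+\sigma_y^{-2}A^\top A,
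\qquad
C_{\rm post}^{-1}\mu=\Sigma^{-1}m+\sigma_y^{-2}A^\top y. \tag{1}
$$

**The prior conditional.** Split Gibbs couples $x$ to a noisy copy $u$ at a level $\eta>0$ and updates the two in turn (Vono et al., 2019). The exact update of $x$ has density proportional to $p(x)\,\mathcal N(u;x,\eta^2I)$. By Equation (1) with $(A,y,\sigma_y)=(I,u,\eta)$, this law is $\mathcal N(m_\eta(u),\eta^2J)$, where

$$
J=(I+\eta^2\Sigma^{-1})^{-1}=\Sigma(\Sigma+\eta^2I)^{-1},
\qquad
m_\eta(u)=J(u+\eta^2\Sigma^{-1}m). \tag{2}
$$

The update of $u$ uses the covariance compensation of Wang et al. (2026, Appendix A.5), who also record the autoregressive form of an exact Gaussian sweep. Marnissi et al. (2018) give related exact augmentations.

**Gaussian samplers as linear iterations.** The treatment of Gaussian Gibbs samplers as autoregressions is classical (Roberts & Sahu, 1997), as is the reversibility of each marginal chain of a two-block sampler (Liu et al., 1994). Fox & Parker (2017, Theorem 2) determine the noise covariance that turns a convergent splitting of a precision matrix into an exact sampler. The unperturbed chain below is an instance of their construction. Johnson et al. (2013) use linear dynamics to bound the error of a different approximation, parallel Gibbs updates. Our change of coordinates is the standard symmetrization of a preconditioned iteration (Hageman & Young, 1981). We borrow these viewpoints, but the proof invokes no result from these works.

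## 3 METHOD

We first specify the chain and then the coordinates used to analyze it. The measurement $y$ and the coupling $0<\eta<\tau_{\min}=\sigma_y/\|A\|$ are fixed.

### 3.1 OBSERVATION AND PRIOR UPDATES

Set

$$
F=I-\eta^2\sigma_y^{-2}A^\top A,
\qquad
b=\eta^2\sigma_y^{-2}A^\top y, \tag{3}
$$

so that $0\prec F\preceq I$. For a fixed $S\succeq0$, one *sweep* draws, with fresh independent noise,

$$
u\mid x\sim\mathcal N(Fx+b,\ \eta^2F),
\qquad
x'\mid u\sim\mathcal N(m_\eta(u),\ \eta^2S). \tag{4}
$$

The sweep is *exact* when $S=J$.

The first draw is the compensated observation update of Anonymous (2026, Equation (7)) in matrix form. Indeed, if $A=\sum_i s_iw_iv_i^\top$ is a reduced singular-value decomposition and $g_i=\eta^2s_i^2/\sigma_y^2$, then $Fv_i=(1-g_i)v_i$ and $b=\sum_i g_i(w_i^\top y/s_i)v_i$, while $F$ is the identity on $\ker A$.

### 3.2 SCALING BY THE CONDITIONAL COVARIANCE

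Define a new state $z$ and two symmetric matrices by

$$
x=\mu+\eta J^{1/2}z,
\qquad
H=J^{1/2}FJ^{1/2},
\qquad
E=J^{-1/2}(S-J)J^{-1/2}. \tag{5}
$$

Here $E$ is the relative error in the conditional covariance. No two of $J$, $F$, and $S$ are assumed to commute.

## 4 WHAT THE SCALED CHAIN DETERMINES

The statement below is Theorem 1 of Anonymous (2026), refined by an explicit constant. Appendix A.1 contains the entire proof.

**Theorem 1** (Stationary output bound with its best constant). *Let $\Sigma\succ0$, $0<\eta<\tau_{\min}$, and $S\succeq0$. The chain in Equation (4) has exactly one stationary law, and its mean is the posterior mean $\mu$. Apply one exact sweep to this law and let $C_{\rm out}$ be the resulting covariance. If $-\epsilon_-J\preceq S-J\preceq\epsilon_+J$ with $\epsilon_\pm\ge0$, then*

$$
-\kappa\,\epsilon_-C_{\rm post}\ \preceq\ C_{\rm out}-C_{\rm post}\ \preceq\ \kappa\,\epsilon_+C_{\rm post},
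\qquad
\kappa=\frac{h^2}{1+h}<\frac12, \tag{6}
$$

*where $h=\|H\|$. For each $(\Sigma,A,\sigma_y,\eta)$, no smaller constant on either side is valid for all such $S$ and $\epsilon_\pm$. Moreover, $\kappa\to1/2$ as $\eta\to0$. In particular, Equation (6) holds with the factor $1/2$, and that factor is sharp on both sides.*

To see where the factor comes from, list the contributions of successive draws to the covariance of $z$, going backward from the output:

$$
\begin{aligned}
\text{posterior:}&\quad I+H+H^2+H^3+H^4+\cdots,\\
\text{output:}&\quad I+H+H(I+E)H+H^3+H^2(I+E)H^2+\cdots.
\end{aligned}
$$

Observation draws supply the odd powers and are always exact. Prior draws supply the even powers, and the exact final sweep protects the leading $I$. Along an eigenvector of $H$ with eigenvalue $t$, the remaining even powers carry the fraction $t^2/(1+t)$ of the posterior variance.

## 5 WHICH STEPS BECOME UNNECESSARY?

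Both proofs write a sweep as an autoregression and sum its noise covariances. Both also use the identity $\eta^2C_{\rm post}^{-1}=J^{-1}-F$. The original applies an equivalent identity to locate the stationary mean. Here it also shows that the scaled posterior precision is $I-H$, so the two matrices to be compared are functions of the same symmetric matrix. Table 1 lists what this removes.

**Table 1: The two proofs.** Locations in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Identify the posterior covariance | Build an augmented density, compute its marginal and both conditionals, and invoke Gibbs invariance (Appendices A.1 and A.4) | $\sum_{k\ge0}H^k=(I-H)^{-1}$ |
| Obtain the factor $1/2$ | Introduce a Lyapunov operator and its shift identities, prove $JFJFJ\preceq JFJ\preceq J$, pass both inequalities through the operator, and average (Equations (21)–(24)) | $t^2/(1+t)\le1/2$ |
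| Prove sharpness | Construct a two-dimensional instance with an unmeasured coordinate and compute its stationary and output variances (Equation (25)) | Set $E=\pm\epsilon I$ in the formula already derived and let $\eta\to0$ |

The ratio $t^2/(1+t)$ already appears in the original sharpness example, for one unmeasured coordinate of a diagonal model. The scaling shows that this ratio governs every instance, so the bound and its sharpness follow from the same calculation.

## 6 DISCUSSION

The stationary output bound compares a geometric series with its even terms. Slow mixing lets more approximate draws influence the output, but each is followed by an exact observation draw of at least equal weight. The constant therefore stays below $1/2$. It approaches $1/2$ at small coupling for every Gaussian prior and operator, including operators with no null space.

The scope is that of the original theorem. The prior is Gaussian, the conditional mean is exact, the coupling is fixed, and the chain is stationary before its final sweep. We make no claim about learned denoisers or annealed schedules.

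## A DERIVATIONS AND PROOFS

### A.1 THE STATIONARY OUTPUT BOUND

*Proof of Theorem 1.* Equations (1)–(3) give

$$
\eta^2C_{\rm post}^{-1}=J^{-1}-F,
\qquad
b+\eta^2\Sigma^{-1}m=(J^{-1}-F)\mu .
$$

Given $x$, the next state is therefore Gaussian with mean $J(Fx+b+\eta^2\Sigma^{-1}m)=\mu+JF(x-\mu)$ and covariance $\eta^2(JFJ+S)$. In the coordinates of Equation (5), this reads

$$
z'\mid z\sim\mathcal N(Hz,\ I+H+E), \tag{7}
$$

and the posterior has precision $J^{1/2}(J^{-1}-F)J^{1/2}=I-H$. Since $0\prec F\preceq I$, we have $0\prec H\preceq J\prec I$.

**Stationary law.** Start from any law. After $n$ sweeps, the state is $H^nz_0$, which tends to zero almost surely, plus a centered Gaussian whose covariance is the sum of the first $n$ terms of

$$
V=\sum_{k\ge0}H^k(I+H+E)H^k=(I-H)^{-1}+\sum_{k\ge0}H^kEH^k. \tag{8}
$$

The chain thus converges in law to $\mathcal N(0,V)$, so no other law can be stationary. This law is stationary because $V=HVH+I+H+E$. Its mean $z=0$ corresponds to $x=\mu$.

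**The bound.** An exact sweep is Equation (7) without $E$, so the output covariance is $HVH+I+H=V-E$. By Equation (8), it differs from the posterior covariance $(I-H)^{-1}$ by

$$
D=\sum_{k\ge1}H^kEH^k .
$$

The hypothesis says that $-\epsilon_-I\preceq E\preceq\epsilon_+I$. Hence $D$ lies between $-\epsilon_-$ and $\epsilon_+$ times $\sum_{k\ge1}H^{2k}$. The function $t^2/(1+t)$ increases strictly from $0$ to $1/2$ on $[0,1]$, so $\kappa<1/2$, and each eigenvalue $t\in(0,h]$ of $H$ satisfies

$$
\sum_{k\ge1}t^{2k}=\frac{t^2}{1+t}\cdot\frac1{1-t}\ \le\ \frac{\kappa}{1-t}. \tag{9}
$$

Thus $-\kappa\epsilon_-(I-H)^{-1}\preceq D\preceq\kappa\epsilon_+(I-H)^{-1}$. Multiplying on the left and right by $\eta J^{1/2}$ gives Equation (6).

**Sharpness.** Take $\epsilon_+=\epsilon_-=\epsilon\in(0,1]$ and $S=(1\pm\epsilon)J$, so that $D=\pm\epsilon\sum_{k\ge1}H^{2k}$. Equation (9) is an equality at $t=h$, so the corresponding side of the bound is attained along a top eigenvector of $H$. As $\eta\to0$, both $J$ and $F$ tend to $I$, so $h\to1$ and $\kappa\to1/2$. $\square$

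### A.2 THE NUMBER OF EXACT SWEEPS

This remark is not needed for Theorem 1. Since $H(I-H)^{-1}H+I+H=(I-H)^{-1}$, an exact sweep sends any covariance error $Y$ to $HYH$. After $r\ge0$ exact sweeps from stationarity, the error is therefore $\sum_{k\ge r}H^kEH^k$. Starting the sum in Equation (9) at $k=r$ shows that the best constant is

$$
\max_{t\in\operatorname{spec}(H)}\frac{t^{2r}}{1+t}.
$$

For $r=0$, this exceeds $1/2$ in every instance, which extends the scalar observation of Anonymous (2026, Appendix A.4) that the final sweep is necessary. For each fixed $r\ge1$, it tends to $1/2$ as $\eta\to0$. No fixed number of further exact sweeps improves the uniform constant.
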